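\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\title{Discontinuity of minimal norm null controls for fourth order parabolic equations with any non-dense control region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the null control of minimal $L^2$ norm for a linear fourth order parabolic equation with Navier boundary conditions depends continuously on the lower order coefficients. We show that it does not, for any smooth bounded domain of dimension $n\ge2$, any open control region which is not dense, any control time and any nonzero initial datum. The discontinuity occurs in the $C^\infty$ topology, at arbitrarily small smooth time-dependent potentials. We first construct controlled states which are positive outside the control region and yet vanish in finite time. We then couple such a state to an exploding adjoint solution through an oscillating potential. As applications, we prove that one bounded potential can cause discontinuities at all times of a prescribed countable set, for generic initial data, and that the fixed point map built from minimal norm controls for the nonlinearity $1-\cos y$ has a dense set of discontinuities.
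\end{abstract}

\section{Introduction}

Throughout, $\OO\subset\R^n$, $n\ge2$, is a smooth bounded domain and $\omega$ is a nonempty open subset of $\OO$. For $T>0$ we write $Q=\OO\times(0,T)$, $\Sigma=\partial\OO\times(0,T)$ and $Q_\omega=\omega\times(0,T)$. We study the control system
\begin{equation}\label{main}
\begin{cases}
\partial_ty+\Delta^2y+L_Ay=\chi_\omega v&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\OO,
\end{cases}
\end{equation}
where $y_0\in L^2(\OO)$, $v\in L^2(Q_\omega)$ and
\[
L_Ay=a_0y+B_0\cdot\nabla y+D:\nabla^2y+a_1\Delta y .
\]
The coefficients $A=(a_0,B_0,D,a_1)$ are real, bounded and measurable. A potential $a$ is identified with $(a,0,0,0)$.

You and Li \cite{YL} proved that \eqref{main} can always be steered to $y(T)=0$, and that among the controls doing so there is one of least norm. We denote it by $v_A(T,y_0)$ and its norm by $N_A(T,y_0)$. To handle a semilinear equation, they freeze the nonlinearity at a function $z$, apply the minimal control of the resulting linear equation, and seek a fixed point of the map $\Lambda$ which sends $z$ to the controlled state. In their argument for the continuity of $\Lambda$, a limit of minimal controls is shown to be a null control and is then identified with the minimal one. This raises the following question.
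\begin{center}
\emph{Is $v_A(T,y_0)$ a continuous function of $A$?}
\end{center}

The existence of null controls for fourth order equations in several dimensions is known from the spectral method \cite{Yu1} and from the Carleman estimate of Guerrero and Kassab \cite{GK}; see \cite{K} for semilinear equations. The stability results we know of concern second order equations with time-independent coefficients. They include the convergence of minimal norm controls in homogenization \cite{LZ,BT}, that of time optimal controls under perturbations of the potential \cite{Yu2}, and the continuity of the minimal norm in $T$ \cite{WZ}. The closest work on time-dependent coefficients is that of Wang, Xu and Zhang \cite{WXZ} on the heat equation. They isolate the hypothesis that every adjoint solution on $[0,T)$ with finite observation is a limit of solutions with $L^2$ final data, and verify it for potentials which are sums of a function of $x$ and a function of $t$. Our examples are obstructions to the fourth order analogue of this hypothesis.

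We show that the answer to the question is negative under the sole geometric assumption
\begin{equation}\label{geo}
\OO\setminus\overline\omega\ne\emptyset .
\end{equation}
More precisely, \eqref{geo} has the following consequences.
\begin{itemize}
\item For every $T>0$ and every $y_0\neq0$, the maps $a\mapsto v_a(T,y_0)$ and $a\mapsto N_a(T,y_0)$ have discontinuities in every neighborhood of $0$ in $C^\infty(\overline Q)$ (Theorem \ref{thmain}).
\item For every countable set of times, there is an arbitrarily small bounded potential for which $T\mapsto N_a(T,y_0)$ jumps at all these times, for generic $y_0$ (Theorem \ref{thcount}). Each jump is a discontinuity with respect to the coefficients, for bounded convergence in $L^p$, $p<\infty$.
\item For the nonlinearity $1-\cos y$ and every nonzero $y_0\in H^2(\OO)\cap H_0^1(\OO)$, the map $\Lambda$ is discontinuous on a dense set (Theorem \ref{thLambda}).
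\end{itemize}
There is no discontinuity at time-independent coefficients, nor when $\omega$ has full measure.

The reason why no other condition on $(\OO,\omega)$ is needed is a property of the fourth order equation. Averaging the Dirichlet heat kernel against a Gaussian in its time variable gives a controlled solution of $\partial_ty+\Delta^2y=\chi_\omega v$ which is positive outside $\omega$ and vanishes at time $T$. For the heat equation, the strong maximum principle forbids this. At a small distance $\delta$ from $\omega$, this solution is as large as $\exp(-C\delta^{4/3}(T-t)^{-1/3})$. On the other hand, an adjoint solution which is bounded on $\omega$ can have size $\exp(c\delta(T-t)^{-1/3})$ there. Since $\delta\gg\delta^{4/3}$, their product is exponentially large. An exponentially small potential can then change the limit of their pairing at time $T$ from $0$ to $1$.

Three ingredients are borrowed. The averaging formula is the link between Brownian-time processes and $\Delta^2$ found by Allouba and Zheng \cite{AZ}. Fundamental solutions with a complex pole were used for the heat equation in \cite{FZ1}. The cancellation of an error by the mean interaction of fast oscillations goes back to Nash \cite{N}.

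Section 2 collects known facts and defines gaps and singular pairs. Section 3 constructs a singular pair for a smooth potential. Section 4 derives the results on minimal norm controls.

\section{Preliminaries}

Let $V=H^2(\OO)\cap H^1_0(\OO)$, let $(\cdot,\cdot)$ be the inner product of $L^2(\OO)$, and put $P=\partial_t+\Delta^2$, $P^*=-\partial_t+\Delta^2$. Solutions on a compact time interval are understood in $L^2(V)\cap H^1(V')\subset C(L^2(\OO))$, with the Navier conditions in the variational sense. If $(P+L_A)y=f$ and
\begin{equation}\label{adj}
(P^*+L_A^*)\varphi=g
\end{equation}
on $[t_1,t_2]$, with $f,g\in L^2$, then
\begin{equation}\label{dual}
(y(t_2),\varphi(t_2))-(y(t_1),\varphi(t_1))=\int_{t_1}^{t_2}\big[(f,\varphi)-(y,g)\big]\,dt .
\end{equation}
We fix $\theta\in C^\infty(\R;[0,1])$ with $\theta=1$ on $(-\infty,1]$ and $\theta=0$ on $[2,\infty)$.

The first lemma is \cite[Theorem 4.1 and (4.19)]{YL} without source term. For potentials it follows directly from \cite{GK}.

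\begin{lemma}\label{nc}
For $M,\ell>0$ there is $C=C(\OO,\omega,M,\ell)$ such that, if $\|A\|_{L^\infty}\le M$, any state $f\in L^2(\OO)$ given at a time $t_1$ can be steered to zero at time $t_1+\ell$ by a control of $L^2$ norm at most $C\|f\|_{L^2(\OO)}$.
\end{lemma}

\begin{lemma}\label{bu}
If $\varphi$ solves \eqref{adj} on $[0,S]$ with $g=0$, and $\varphi(0)=0$, then $\varphi\equiv0$.
\end{lemma}
\begin{proof}
Let $\Delta_D$ be the Dirichlet Laplacian and $f(t)=\Delta_D^{-1}\varphi(S-t)$. Then $f\in L^2(D(\Delta_D^2))\cap H^1(L^2)$, $f(S)=0$ and $\|f'+\Delta_D^2f\|_{L^2(\OO)}\le C\|\Delta_Df\|_{L^2(\OO)}$ for a.e.\ $t$. By the backward uniqueness theorem of Lions and Malgrange \cite{LM}, such a function vanishes.
\end{proof}

\begin{lemma}\label{stab}
Fix $y_0$. If $A_j\to A$ weakly-$*$ in $L^\infty(Q)$ and $v_j\to v$ weakly in $L^2(Q_\omega)$, then the corresponding solutions of \eqref{main} satisfy $y_j\to y$ in $C([0,T];L^2(\OO))\cap L^2(0,T;V)$.
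\end{lemma}
\begin{proof}
By the energy estimate, $Py_j$ is bounded in $L^2(Q)$. Hence $y_j-e^{-t\Delta_D^2}y_0$ is bounded in $L^2(H^4)\cap H^1(L^2)$, which embeds compactly in the space of the statement. Along a convergent subsequence we can pass to the weak limit in $L_{A_j}y_j$, and uniqueness identifies the limit.
\end{proof}

Let $\CC_A(T,y_0)\subset L^2(Q_\omega)$ be the closed affine set of controls for which $y(T)=0$. Its element of least norm is characterized by
\begin{equation}\label{orth}
v_A(T,y_0)\perp\CC_A(T,0).
\end{equation}
Extending controls by zero, let $\CC_A^-(T,y_0)$ be the closure of $\bigcup_{S<T}\CC_A(S,y_0)$. It is a closed affine subset of $\CC_A(T,y_0)$. Its element of least norm $v_A^-(T,y_0)$ satisfies
\[
\|v_A^-(T,y_0)\|_{L^2(Q_\omega)}=N_A^-(T,y_0):=\lim_{S\uparrow T}N_A(S,y_0)\ge N_A(T,y_0).
\]
Both $v_A$ and $v_A^-$ are linear and bounded in $y_0$.

\begin{definition}
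The triple $(A,T,y_0)$ has a \emph{gap} if $N_A^-(T,y_0)>N_A(T,y_0)$ or, equivalently, if $v_A^-(T,y_0)\ne v_A(T,y_0)$.
\end{definition}

\begin{definition}
A \emph{singular pair} for $A$ at time $T$ consists of two functions $y,\varphi$ on $\OO\times[t_0,T)$, for some $t_0<T$, such that:
\begin{enumerate}
\item[(i)] $(P+L_A)y=\chi_\omega v$ on $[t_0,T]$ for some $v\in L^2(\omega\times(t_0,T))$, and $y(T)=0$;
\item[(ii)] $\varphi=0$ on $\omega\times(t_0,T)$, and $\varphi$ solves \eqref{adj} on every $[t_0,S]$, $S<T$, with a source $g\in L^2(\OO\times(t_0,T))$;
\item[(iii)] $(y(t),\varphi(t))\to1$ as $t\uparrow T$.
\end{enumerate}
\end{definition}

\section{Singular pairs for a smooth potential}

In this section we assume \eqref{geo} and write $\tau=T-t$. We work in $0<\tau\le\tau_0$, where $\tau_0$ is decreased finitely many times. A smooth function on a subset of this region is called \emph{moderate} if each of its derivatives in $(x,t)$, of order zero or more, is $O(\tau^{-C})$ for some $C$ depending on the derivative.

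For $\alpha\in\R$ consider the entire function
\[
\Phi_\alpha(m)=\int_{1-i\infty}^{1+i\infty}s^{-\alpha}e^{(s^2-m/s)/4}\,ds,\qquad \Phi_\alpha'=-\tfrac14\Phi_{\alpha+1}.
\]

\begin{lemma}\label{special}
{\rm(i)} In each closed subsector of $|\arg m|<\pi/4$, we have $\Phi_\alpha(m)=O(e^{-c|m|^{2/3}})$ as $|m|\to\infty$, for some $c>0$.

{\rm(ii)} Uniformly in each closed subsector of $|\arg r|<\pi/3$, as $|r|\to\infty$,
\[
\Phi_\alpha(-2r^3)=2i\sqrt{\pi/3}\;r^{-\alpha}e^{3r^2/4}(1+o(1)).
\]
\end{lemma}
\begin{proof}
(i) If $|\arg m|\le\pi/4-2\eta$, deform the contour to the two rays $\arg s=\pm(\pi/4+\eta)$. On them $\re(s^2-m/s)\le-c(|s|^2+|m|/|s|)$, which gives the bound.

(ii) The critical values of $u^2+2/u$ are $3$ and $3e^{\pm2\pi i/3}$. Hence the solution of
\[
u^2+2/u=3-p^2,\qquad u(0)=1,\quad u'(0)=i/\sqrt3,
\]
is holomorphic near $p=0$ and in the sectors $|\arg(\pm p)|<\pi/12$. It is algebraic and has no zero, so $u^{-\alpha}u'$ grows at most polynomially in closed subsectors. For real $p\ne0$, the cubic $u^3+(p^2-3)u+2$ has one negative root and two nonreal roots. Since the roots sum to zero, the curve $u(\R)$ lies in $0<\re u\le1$, and it runs from $-i\infty$ to $i\infty$. For $r>0$, the substitution $s=ru(p)$ therefore gives
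\[
\Phi_\alpha(-2r^3)=r^{1-\alpha}e^{3r^2/4}\int_\R e^{-r^2p^2/4}u(p)^{-\alpha}u'(p)\,dp .
\]
We may replace $\R$ by $e^{i\vartheta}\R$ with $|\vartheta|<\pi/12$. The resulting identity extends analytically to $|\arg r+\vartheta|<\pi/4$, and Laplace's method at $p=0$ concludes the proof.
\end{proof}

We now choose coordinates. By \eqref{geo} and the connectedness of $\OO$, there is an open ball with closure in $\OO$ which is disjoint from $\overline\omega$ and has a point $\bar x\in\overline\omega$ on its boundary. After a scaling $(x,t)\mapsto(\ell x,\ell^4t)$, which does not affect Theorem \ref{pair} below, its radius is $4\sqrt2$. For each small $\delta>0$ we can then choose Euclidean coordinates in which
\[
\bar x=(2+\delta)e_1+(1+\delta)e_2,\qquad \mathcal B:=\{|x+e_2|\le2\sqrt2\}\subset\OO\setminus\overline\omega .
\]
The point $x_*=(2-\delta)e_1+(1-\delta)e_2$ is interior to $\mathcal B$. Pick $x_\omega\in\omega$ with $|x_\omega-x_*|\le3\delta$, and set
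\[
m(x)=(x-ie_1)\cdot(x-ie_1)=|x|^2-1-2ix_1,
\]
\[
\gamma_1=\tfrac34\big(|x_*-x_\omega|^2/2\big)^{2/3},\qquad \gamma_2=\tfrac34\re\big(-m(x_*)/2\big)^{2/3}.
\]
We have $-m(x_*)/2=(2-\delta)(i-1+\delta)$, whose argument is $3\pi/4-\delta/2+O(\delta^2)$. Thus $\gamma_2\ge c\delta$, whereas $\gamma_1\le C\delta^{4/3}$. For small $\delta$, therefore,
\begin{equation}\label{room}
0<\gamma_1<\gamma_2 .
\end{equation}

The adjoint solution which we need changes sign infinitely often near $x_*$. We arrange that its nodal set rotates about $x_*$, so that a thin spiralling tube avoids it.

\begin{lemma}\label{lemZ}
There are a real smooth solution $Z$ of $P^*Z=0$ in $\R^n\times\{\tau>0\}$ and a moderate curve $X(t)=x_*+O(\tau)$ such that:
\begin{enumerate}
\item[(i)] every derivative of $Z$ stays bounded as $\tau\to0$, uniformly on compact subsets of $\R^n\setminus\mathcal B$;
\item[(ii)] the function $e^{-\gamma_2\tau^{-1/3}}Z$ is positive and moderate, with moderate reciprocal, in
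\[
\Gamma=\{(x,t):\ 0<\tau\le\tau_0,\ |x-X(t)|_\infty<\tau^2\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[
K=\tau^{-n/4}\Phi_{n/2}\big(m(x)/\sqrt\tau\big)=\int_{1-i\infty}^{1+i\infty}\big(s^{-n/2}e^{-m(x)/4s}\big)\big(\tau^{-1/2}e^{s^2/4\tau}\big)\,ds .
\]
The first factor is annihilated by $\partial_s-\Delta$ and the second by $\partial_\tau+\partial_s^2$. Integration by parts gives $P^*K=0$. The complex vector $q=(1-\delta)e_1-(2-\delta-i)e_2$ satisfies $q\cdot(x_*-ie_1)=0$. Hence
\[
Z:=\re(q\cdot\nabla K)=\re\big(q\cdot(x-x_*)\,H\big),\qquad H=-\tfrac12\tau^{-(n+2)/4}\Phi_{n/2+1}\big(m(x)/\sqrt\tau\big).
\]
Every derivative of $H$ or $Z$ is built from finitely many functions $\Phi_\alpha(m(x)/\sqrt\tau)$, multiplied by polynomials in $x$ and powers of $\tau$. Outside $\mathcal B$ we have $|x\pm e_1|>\sqrt2$, that is, $|\arg m(x)|<\pi/4$. So (i) follows from Lemma \ref{special}(i).

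In a region $|x-x_*|\le C\tau$, Lemma \ref{special}(ii) shows that $e^{-\gamma_2\tau^{-1/3}}H$ is moderate, that its modulus is bounded below by a multiple of a power of $\tau$, and that $H(x,t)=H(x_*,t)(1+o(1))$. The map $\zeta\mapsto q\cdot\zeta$ is a real linear bijection from the plane spanned by $e_1,e_2$ onto $\mathbb C$. Define $\zeta(t)$ in this plane by
\[
q\cdot\zeta(t)=\overline{H(x_*,t)}/|H(x_*,t)| ,
\]
and put $X(t)=x_*+\tau\zeta(t)$. Then $\zeta$ is bounded and moderate, and $Z=\tau|H(x_*,t)|(1+o(1))$ in $\Gamma$. This proves (ii).
\end{proof}

\begin{lemma}\label{lemY}
If $\delta$ is small enough, there is a solution $Y$ of $PY=0$ in $(\OO\setminus\{x_\omega\})\times\{\tau>0\}$ such that:
\begin{enumerate}
\item[(i)] $Y$ is positive, it is smooth up to $\partial\OO$, and $Y=\Delta Y=0$ on $\partial\OO$;
\item[(ii)] every derivative of $Y$ tends to $0$ as $\tau\to0$, uniformly on compact subsets of $\overline\OO\setminus\{x_\omega\}$;
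\item[(iii)] $e^{\gamma_1\tau^{-1/3}}Y$ and its reciprocal are moderate in $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p(s,x)$ be the Dirichlet heat kernel of $\OO$ with pole $x_\omega$, extended by zero for $s\le0$. It is smooth on $\R\times(\overline\OO\setminus\{x_\omega\})$, and its derivatives are bounded for $x$ away from $x_\omega$. Put
\begin{equation}\label{subord}
Y(x,t)=\int_\R p(s,x)\,\tau^{-1/2}e^{-s^2/4\tau}\,ds .
\end{equation}
The Gaussian is annihilated by $\partial_\tau-\partial_s^2$, and $\partial_s^2p=\Delta^2p$. Therefore $\partial_\tau Y=\Delta^2Y$, which is $PY=0$. On $\partial\OO$ we have $p=0$ and $\Delta p=\partial_sp=0$. This gives (i), and (ii) holds because $p$ vanishes to infinite order at $s=0$.

For $s>0$ write $p=(4\pi s)^{-n/2}e^{-|x-x_\omega|^2/4s}-p_1$. The function $p_1$ solves the heat equation in $\OO$ with zero initial value. By the maximum principle and interior estimates, all its derivatives are $O(e^{-c_1/s})$ near $x_*$. Here $c_1>0$ depends on $\operatorname{dist}(\bar x,\partial\OO)$ but not on $\delta$. The contribution of $p_1$ to \eqref{subord} and to its derivatives is thus $O(e^{-c_2\tau^{-1/3}})$, with $c_2$ independent of $\delta$. We take $\delta$ so small that $\gamma_1<c_2$.

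For the remaining part, Laplace's method shows that
\[
\int_0^\infty s^{-\alpha}e^{-d^2/4s-s^2/4\tau}\,ds
\]
is comparable to a power of $\tau$ times $\exp(-\frac34(d^2/2)^{2/3}\tau^{-1/3})$, locally uniformly in $d>0$. In $\Gamma$ we have $|x-x_\omega|=|x_*-x_\omega|+O(\tau)$. This yields the lower bound for $Y$ and the upper bounds for its space derivatives. Time derivatives are estimated through the equation.
\end{proof}

From now on $\delta$ is fixed. Put
\[
\rho=YZ,\qquad\varepsilon(t)=\exp\big(-\tfrac12(\gamma_2-\gamma_1)\tau^{-1/3}\big).
\]
Then $\varepsilon^2\rho$ and its reciprocal are moderate in $\Gamma$, and $\varepsilon\to0$ by \eqref{room}. We next modify $Y$ and $Z$ inside $\Gamma$. The aim is to raise their pairing by one, while making them solve, up to a negligible error, equations with the same potential.

\begin{proposition}\label{correct}
There are real smooth functions $u,w$ on $\R^n\times\{0<\tau\le\tau_0\}$, supported in $\Gamma$, such that, as $\tau\to0$,
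\begin{gather}
|\partial^\alpha_{x,t}u|+|\partial^\alpha_{x,t}w|=O(\varepsilon^{1/2})\quad\text{for every }\alpha,\label{c1}\\
(1+w)\frac{P(Yu)}Y-(1+u)\frac{P^*(Zw)}Z=O(\varepsilon^N)\quad\text{for every }N,\label{c2}\\
\int\rho\,(u+w+uw)\,dx\to1 .\label{c3}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: a calculus of oscillating sums.} The wavelength will be $h(t)=\varepsilon^{\sigma(\tau)}$. For now, $\sigma$ is any smooth function with
\begin{equation}\label{sigma}
0<\sigma\le\tfrac12,\qquad|\sigma^{(j)}(\tau)|\le2^j\|\theta^{(j)}\|_{L^\infty}\tau^{-j}\quad(j\ge1).
\end{equation}
The functions below may depend on $\sigma$, but all bounds on their derivatives and supports, and all sets of frequencies, are independent of it. In this uniform sense $\log h$, the positive powers of $h$, and $\varepsilon h^{-2}$ are moderate. Let $\M$ be the class of moderate functions supported in $|x-X(t)|_\infty\le r\tau^2$ for some $r<1$.

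Choose positive numbers $\lambda_k^\pm$, $k\ge4$, linearly independent over $\mathbb Q$. Let $G_k\subset\R^n\times\R$ be the group generated by
\[
\big(\lambda_l^\pm e_j,\ \pm(\lambda_l^\pm)^4\big),\qquad 4\le l<k,\quad1\le j\le n .
\]
Every nonzero element $(\xi,\nu)$ of $G=\bigcup_kG_k$ has $\xi\ne0$. To a \emph{frequency} $(\xi,\nu)\in G$ we attach the phase
\[
\phi_{\xi,\nu}=\frac{\xi\cdot x}{h(t)}+\nu\int_{T-\tau_0}^th(s)^{-4}\,ds .
\]
Let $\A^l_j$ be the set of finite sums $U=\sum c_{\xi,\nu}e^{i\phi_{\xi,\nu}}$ with $c_{\xi,\nu}\in\varepsilon^lh^j\M$. We regard such a sum as the family of its coefficients, and compute products and derivatives term by term. Its \emph{mean} is $\langle U\rangle=c_{0,0}$; taking the mean commutes with differentiation. A space derivative lowers $j$ by one, a time derivative lowers it by four, and neither lowers it on the mean. Moreover,
\begin{equation}\label{incl}
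\A^{l+1}_j\subset\A^l_{j+2}.
\end{equation}

Define the bilinear expression
\[
B(U,W)=h^4\Big(W\,\frac{P(YU)}Y-U\,\frac{P^*(ZW)}Z\Big),
\]
so that $B(1,1)=0$. With $J(y,\varphi)=\varphi\nabla\Delta y-\Delta y\nabla\varphi+\Delta\varphi\nabla y-y\nabla\Delta\varphi$, we have
\begin{equation}\label{green}
\rho B(U,W)=h^4\big[\partial_t(\rho UW)+\dv J(YU,ZW)\big].
\end{equation}
All quotients $\partial^\alpha Y/Y$ and $\partial^\alpha Z/Z$ are moderate. This gives the following rules.

(R1) If $c\in\varepsilon^lh^j\M$ and $\phi=\phi_{\xi,\nu}$, then
\[
B(ce^{i\phi},1)=\big((|\xi|^4+i\nu)c+c_1\big)e^{i\phi},\qquad B(1,ce^{i\phi})=-\big((|\xi|^4-i\nu)c+c_2\big)e^{i\phi},
\]
with $c_1,c_2\in\varepsilon^lh^{j+1}\M$. For the zero frequency, $c_1\in\varepsilon^lh^{j+4}\M$.

(R2) If $U\in\A^l_j$ and $W\in\A^{l'}_{j'}$, then $B(U,W)\in\A^{l+l'}_{j+j'}$ and $\langle B(U,W)\rangle\in\A^{l+l'}_{j+j'+1}$. The gain in the mean comes from \eqref{green}, since $J$ contains only three derivatives.

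(R3) Let $f\in\A^1_j$ have zero mean and let $w\in\A^1_0$. Let $Rf\in\A^1_j$ be obtained by dividing each coefficient of $f$ by $|\xi|^4+i\nu$; it is real if $f$ is. By (R1), (R2) and \eqref{incl},
\[
f_1=f-B(Rf,1+w)\in\A^1_{j+1},\qquad\langle f_1\rangle\in\A^2_{j+1}.
\]
If $w$ has all its frequencies in $G_k$ and $f$ has none in $G_k$, then $Rf$ and $f_1$ have none in $G_k$.

\emph{Step 2: approximate solutions of every order.} Put
\[
E(u,w)=B(1+u,1+w),\qquad\mu(u,w)=\int\rho\,\langle u+w+uw\rangle\,dx .
\]
For $k\ge4$ we construct real sums $u_k,w_k\in\A^1_0$, with frequencies in $G_k$, such that
\begin{gather}
\langle w_k\rangle=0,\qquad\mu(u_k,w_k)\equiv1,\qquad E(u_k,w_k)\in\A^1_k,\qquad\langle E(u_k,w_k)\rangle\in\A^2_k,\label{ind}\\
u_{k+1}-u_k,\ \ w_{k+1}-w_k\in\A^1_{(k-1)/2}.\label{incr}
\end{gather}
Fix a real $\beta\in\M$ with $\int\beta\,dx\equiv1$. We start from $u_4=\beta/\rho\in\A^2_0$ and $w_4=0$, which satisfy \eqref{ind} by (R1). Suppose that $u_k,w_k$ are given, and write $E_k=E(u_k,w_k)$.

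By \eqref{green}, $\int\rho\langle E_k\rangle\,dx=h^4\frac d{dt}\mu(u_k,w_k)=0$. Consequently
\begin{equation}\label{flux}
\rho\langle E_k\rangle=\dv(\rho\varepsilon^2h^kF)\quad\text{for some real }F\in\M^n .
\end{equation}
Indeed, the substitution $x=X(t)+\tau^2x'$ preserves moderate functions and turns $\Gamma$ into a cylinder over a fixed cube. There, a compactly supported function of integral zero is written as the divergence of a compactly supported field by successive integrations in the coordinates.

Take a real $\chi\in\M$ equal to $1$ on the support of $F$. Let $\phi_j^\pm$ be the phase of the frequency $(\lambda_k^\pm e_j,\pm(\lambda_k^\pm)^4)$, and set
\[
c_j^\pm=\frac{\varepsilon h^{(k-1)/2}}{\sqrt{2(\lambda_k^\pm)^3}}\Big(\chi\pm\frac{F_j}4\Big),\qquad
U=\sum_{j,\pm}c_j^\pm\cos\phi_j^\pm,\qquad W=\sum_{j,\pm}\mp c_j^\pm\sin\phi_j^\pm .
\]
Then $U,W\in\A^1_{(k-1)/2}$. A direct computation gives
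\[
J(\cos\phi_j^\pm,\mp\sin\phi_j^\pm)=\mp2(\lambda_k^\pm)^3h^{-3}e_j .
\]
Products of different waves have zero mean, and $(\chi+F_j/4)^2-(\chi-F_j/4)^2=F_j$. Hence
\[
h^4\langle J(YU,ZW)\rangle+\rho\varepsilon^2h^kF\in\rho\varepsilon^2h^{k+1}\M^n .
\]
Also $h^4\rho^{-1}\partial_t\langle\rho UW\rangle\in\A^2_{k+3}$. From \eqref{green} and \eqref{flux} we obtain
\begin{equation}\label{cancel}
\langle E_k+B(U,W)\rangle\in\A^2_{k+1}.
\end{equation}

Next consider the terms linear in the new waves, $f=B(U,1+w_k)+B(1+u_k,W)$. They have no frequency in $G_k$. By (R1), $B(U,1)$ and $-B(1,W)$ have the same leading part
\[
\sum_{j,\pm}(\lambda_k^\pm)^4c_j^\pm(\cos\phi_j^\pm\mp\sin\phi_j^\pm).
\]
Together with (R2) and \eqref{incl}, this gives $f\in\A^1_{(k+1)/2}$. Finitely many applications of (R3) produce $U_1\in\A^1_{(k+1)/2}$ such that $\tilde f=f+B(U_1,1+w_k)\in\A^1_{k+1}$, and neither $U_1$ nor $\tilde f$ has a frequency in $G_k$. Put $w_{k+1}=w_k+W$, which has zero mean, and
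\[
E'=E(u_k+U+U_1,w_{k+1})=E_k+\tilde f+B(U,W)+B(U_1,W).
\]
By (R2), \eqref{incl} and \eqref{cancel}, we have $E'\in\A^1_k$ and $\langle E'\rangle\in\A^2_{k+1}$.

Let $U_2=-R(E'-\langle E'\rangle)\in\A^1_k$ and $\tilde u=u_k+U+U_1+U_2$. By (R3),
\[
E(\tilde u,w_{k+1})\in\A^1_{k+1},\qquad\langle E(\tilde u,w_{k+1})\rangle\in\A^2_{k+1}.
\]
It remains to restore $\mu$. Passing from $(u_k,w_k)$ to $(\tilde u,w_{k+1})$ changes $\langle u+w+uw\rangle$ by $\langle(U+U_1)W+U_2w_{k+1}\rangle\in\A^2_{k-1}$. Thus
\[
U_3=\big(1-\mu(\tilde u,w_{k+1})\big)\beta/\rho\in\A^2_{k-1}.
\]
Put $u_{k+1}=\tilde u+U_3$. Since $U_3$ has frequency zero and $\langle w_{k+1}\rangle=0$, we get $\mu(u_{k+1},w_{k+1})\equiv1$. The error changes by
\[
B(U_3,1)+B(U_3,w_{k+1})\in\A^2_{k+3}+\A^3_{k-1}\subset\A^2_{k+1}.
\]
This completes the induction.

\emph{Step 3: summation and choice of the wavelength.} Let $(\tau_k)_{k\ge4}$ be positive, with $2\tau_4<\tau_0$ and $2\tau_{k+1}<\tau_k$. For $2\tau_{k+1}\le\tau\le2\tau_k$ define
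\[
(\sigma,u,w)=\big(1-\theta(\tau/\tau_k)\big)\big(k^{-1/2},u_k,w_k\big)+\theta(\tau/\tau_k)\big((k+1)^{-1/2},u_{k+1},w_{k+1}\big),
\]
and for $\tau\ge2\tau_4$ let $(\sigma,u,w)=(\frac12,u_4,w_4)$. Here $\sigma$ is defined first. It satisfies \eqref{sigma}, and the $u_k,w_k$ are those associated with it. The factors $\theta(\tau/\tau_k)$ are moderate uniformly in $\tau_k$. By \eqref{ind} and \eqref{incr}, there are therefore constants $C_k$, \emph{independent of the sequence} $(\tau_k)$, such that for $2\tau_{k+1}\le\tau\le2\tau_k$,
\begin{align*}
|\partial^\alpha_{x,t}u|+|\partial^\alpha_{x,t}w|&\le C_k\tau^{-C_k}\varepsilon h^{-4|\alpha|}\qquad(|\alpha|\le k),\\
|E(u,w)|&\le C_k\tau^{-C_k}h^{(k-1)/2},\\
\Big|\int\rho\,(u+w+uw)\,dx-1\Big|&\le C_k\tau^{-C_k}\varepsilon^{-2}h^{(k-1)/2}.
\end{align*}
For the last line, each term of nonzero frequency is integrated by parts $k$ times in $x$, which is possible because $\xi\ne0$.

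Now choose the $\tau_k$ so small that $C_k\tau^{-C_k}\le\varepsilon^{-1/4}$ for $\tau\le2\tau_k$. On the $k$-th interval, $h=\varepsilon^\sigma$ with $(k+1)^{-1/2}\le\sigma\le k^{-1/2}$. As $\tau\to0$ we have $\sigma\to0$ and $k\sigma\to\infty$. The three estimates then give \eqref{c1}, \eqref{c2} and \eqref{c3}.
\end{proof}

\begin{theorem}\label{pair}
Assume \eqref{geo}. There are $\tau_0>0$ and a potential $a^*\in C^\infty(\overline\OO\times[T-\tau_0,T])$ which has a singular pair at time $T$. The potential vanishes for $x$ outside a compact subset of $\OO\setminus\overline\omega$, and it vanishes to infinite order at $t=T$. The pair is smooth on $\overline\OO\times[T-\tau_0,T)$. As functions of $(x,\tau)$, the potential and the pair do not depend on $T$.
\end{theorem}
\begin{proof}
Let $\chi_1\in C_c^\infty(\omega)$ equal $1$ near $x_\omega$, and let $\chi_2\in C_c^\infty(\OO\setminus\overline\omega)$ equal $1$ near $\mathcal B$. Put $\bar y=(1-\chi_1)Y$ and $\bar\varphi=\chi_2Z$. By Lemmas \ref{lemZ} and \ref{lemY}, $\bar y(T)=0$, the function $P\bar y$ is bounded and supported in $\omega$, and $P^*\bar\varphi$ is bounded. For $0<s<\tau$, we apply \eqref{dual} with $A=0$ to $\bar y(\cdot+s)$ and $\bar\varphi$ on $[t,T-s]$:
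\[
(\bar y(t+s),\bar\varphi(t))=\int_t^{T-s}(\bar y(r+s),P^*\bar\varphi(r))\,dr=O(\tau).
\]
Letting $s\to0$ gives $(\bar y(t),\bar\varphi(t))=O(\tau)$.

Take $u,w$ from Proposition \ref{correct}. Decrease $\tau_0$ so that $|u|\le\frac12$ and the sections of $\Gamma$ lie in $\mathcal B$. Define
\[
y=\bar y+Yu,\qquad\varphi=\bar\varphi+Zw,\qquad a^*=-\frac{P(Yu)}{Y(1+u)},
\]
with $a^*=0$ outside $\Gamma$. By \eqref{c1}, every derivative of $a^*$ is $O(\varepsilon^{1/3})$. We have $(P+a^*)y=P\bar y$ and $y(T)=0$. Moreover,
\[
(P^*+a^*)\varphi=P^*\bar\varphi-\frac Z{1+u}\Big((1+w)\frac{P(Yu)}Y-(1+u)\frac{P^*(Zw)}Z\Big),
\]
where the last term is present only in $\Gamma$. It is bounded by \eqref{c2}, because $Z$ is at most a negative power of $\varepsilon$ there. Finally, $\varphi=0$ on $\omega$, and \eqref{c3} gives
\[
(y(t),\varphi(t))=(\bar y(t),\bar\varphi(t))+\int\rho\,(u+w+uw)\,dx\to1 .\qedhere
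\]
\end{proof}

\section{Discontinuity of minimal norm null controls}

We first show that gaps are exactly the obstruction to continuity. For a coefficient $A$, extended boundedly to negative times, let $A^s(x,t)=A(x,t-s)$ be its delay. As $s\downarrow0$, the delays converge to $A$ weakly-$*$ and in every $L^p(Q)$, $p<\infty$.

\begin{proposition}\label{crit}
Let $A\in L^\infty(Q)$ and $y_0\in L^2(\OO)$.
\begin{enumerate}
\item[(i)] If $(A,T,y_0)$ has no gap, then $v_{A_j}(T,y_0)\to v_A(T,y_0)$ in $L^2(Q_\omega)$ whenever $A_j\to A$ weakly-$*$ in $L^\infty(Q)$.
\item[(ii)] In all cases, $v_{A^s}(T,y_0)\to v_A^-(T,y_0)$ in $L^2(Q_\omega)$ as $s\downarrow0$. In particular, there is no gap if $A$ is independent of time.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $A_j\to A$ weakly-$*$ and $S<T$. Apply $v_A(S,y_0)$ to the system with coefficient $A_j$. By Lemma \ref{stab}, the state at time $S$ tends to zero. By Lemma \ref{nc}, it can be removed during $(S,T)$ at a cost $o(1)$. Letting $S\uparrow T$ afterwards, we find
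\begin{equation}\label{usc}
\limsup_{j\to\infty}N_{A_j}(T,y_0)\le N_A^-(T,y_0).
\end{equation}
By Lemma \ref{stab} again, every weak limit point of $v_{A_j}(T,y_0)$ lies in $\CC_A(T,y_0)$. If there is no gap, \eqref{usc} forces it to be $v_A(T,y_0)$ and forces the norms to converge. This proves (i).

For (ii), let $v_s=v_{A^s}(T,y_0)$ and let $y_s$ be its state. The $v_s$ are bounded, so $y_s(s)\to y_0$ by Lemma \ref{stab}. The control $v_s(\cdot+s)$ belongs to $\CC_A(T-s,y_s(s))$. By Lemma \ref{nc}, its distance to $\CC_A^-(T,y_0)$ tends to zero. It has the same weak limit points as $v_s$, so these lie in $\CC_A^-(T,y_0)$. We conclude from \eqref{usc} as before.
\end{proof}

\begin{proposition}\label{psi}
Suppose that $A$ has a singular pair at time $T$. Then there is a solution $\psi$ of $(P^*+L_A^*)\psi=0$ on $[0,T)$ such that $\psi(0)\ne0$ and $\kappa=\psi|_{Q_\omega}$ belongs to $\CC_A(T,0)$. The triple $(A,T,y_0)$ has a gap whenever $(y_0,\psi(0))\ne0$.
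\end{proposition}
\begin{proof}
Let $(y,\varphi)$ be the pair, with $t_0>0$. Subtract from $\varphi$ the solution of \eqref{adj} with the same source and zero final value, and continue the difference backward to $t=0$. We obtain a homogeneous adjoint solution $\tilde\varphi$ on $[0,T)$, which is in $L^2(Q_\omega)$ and satisfies $(y(t),\tilde\varphi(t))\to1$. By \eqref{dual}, $\tilde\varphi|_{Q_\omega}$ is orthogonal to $\CC_A^-(T,0)$.

Subtract from $y$ a controlled solution which starts from $y(t_0)$ and is zero near $T$, and extend the difference by zero to $t<t_0$. Its control $\tilde v$ lies in $\CC_A(T,0)$, and \eqref{dual} gives $\int_{Q_\omega}\tilde v\tilde\varphi=1$. Hence $\CC_A^-(T,0)\ne\CC_A(T,0)$. Choose a nonzero $\kappa\in\CC_A(T,0)$ orthogonal to $\CC_A^-(T,0)$.

For $0\le t<T$ define $\psi(t)\in L^2(\OO)$ by
\[
(f,\psi(t))=-\int_t^T\!\!\int_\omega v\kappa ,
\]
where $v$ is any control which steers $f$, given at time $t$, to zero before $T$ and then vanishes. The right side does not depend on $v$, by the choice of $\kappa$. It is linear in $f$, and bounded by Lemma \ref{nc}. Concatenating controls shows that every solution $\hat y$ with control $\hat v$ satisfies
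\[
(\hat y(t_2),\psi(t_2))-(\hat y(t_1),\psi(t_1))=\int_{t_1}^{t_2}\!\!\int_\omega\hat v\kappa\qquad(t_1<t_2<T).
\]
The case $\hat v=0$ says that $\psi$ solves the homogeneous adjoint equation. Comparison with \eqref{dual} then gives $\psi=\kappa$ on $Q_\omega$, and $\psi(0)\ne0$ by Lemma \ref{bu}. Finally,
\[
\int_{Q_\omega}v_A^-(T,y_0)\,\kappa=-(y_0,\psi(0)),\qquad\int_{Q_\omega}v_A(T,y_0)\,\kappa=0,
\]
by the definition of $\psi(0)$ and by \eqref{orth}.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thmain}
Assume \eqref{geo}. Let $T>0$, $0<t_1<T/2$ and $y_0\in L^2(\OO)\setminus\{0\}$, and let $A\in L^\infty(Q)$ vanish for $t\notin[t_1,T-t_1]$. Then every neighborhood of $0$ in $C^\infty(\overline Q)$ contains a potential $a$, with compact support in $\OO\times\big((0,t_1)\cup(T-t_1,T]\big)$, such that $(A+a,T,y_0)$ has a gap.

In particular, for $A=0$ there are potentials $a_j\to a$ in $C^\infty(\overline Q)$ such that $v_{a_j}(T,y_0)$ converges in $L^2(Q_\omega)$ to a control other than $v_a(T,y_0)$, and
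\[
\lim_{j\to\infty}N_{a_j}(T,y_0)>N_a(T,y_0).
\]
\end{theorem}
\begin{proof}
Since $a^*$ vanishes to infinite order at $T$, the potential $\theta(\tau/s)a^*$ tends to $0$ in $C^\infty(\overline Q)$ as $s\to0$. Fix a small $s$ and put $A'=A+\theta(\tau/s)a^*$. By Theorem \ref{pair}, $A'$ has a singular pair at $T$. Let $\psi,\kappa$ be given by Proposition \ref{psi}. If $(y_0,\psi(0))\ne0$, there is a gap. Suppose therefore that $(y_0,\psi(0))=0$.

The function $\psi(0)=e^{-t_1\Delta_D^2}\psi(t_1)$ is real analytic in $\OO$ and is not identically zero, so $y_0\psi(0)\not\equiv0$. Choose $b_1\in C_c^\infty(\OO)$ with $(b_1y_0,\psi(0))=1$, and $b_2\in C_c^\infty(0,1)$ with integral $1$. For $0<\eta\le1$ and $0<\ell<t_1$ put
\[
b(x,t)=\eta\,b_1(x)b_2(t/\ell).
\]
Let $v_b=v^-_{A'+b}(T,y_0)$ and let $y_b$ be its state. All the estimates which follow are uniform in $\eta$. By Lemma \ref{nc}, $v_b$ is bounded in $L^2(Q_\omega)$. By Duhamel's formula, $\sup_{t\le\ell}\|y_b(t)-y_0\|_{L^2(\OO)}\to0$ as $\ell\to0$. We apply \eqref{dual} to $\psi$ and to the states of the system $A'+b$ which reach zero before $T$, and pass to the closure. This gives
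\[
\int_{Q_\omega}v_b\kappa=\int_0^\ell(by_b,\psi)\,dt=\eta\ell\,(1+o(1)).
\]

Now apply the control $\kappa$, with zero initial datum, to the systems $A'$ and $A'+b$. Both states are $O(\ell^{1/2})$ in $L^2(\OO)$ on $[0,\ell]$, so at time $\ell$ they differ by $O(\eta\ell^{3/2})$. By Lemma \ref{nc}, there is a control $\kappa'$ of norm $O(\eta\ell^{3/2})$ with $\kappa+\kappa'\in\CC_{A'+b}(T,0)$. For small $\ell$,
\[
\int_{Q_\omega}v_b(\kappa+\kappa')=\eta\ell\,(1+o(1))\ne0 .
\]
By \eqref{orth}, $v_b\ne v_{A'+b}(T,y_0)$, so $(A'+b,T,y_0)$ has a gap. We fix $\ell$, take $\eta$ small, and set $a=\theta(\tau/s)a^*+b$.

For the last assertion, extend $a$ by zero to negative times. Its delays converge to it in $C^\infty(\overline Q)$, and Proposition \ref{crit}(ii) applies.
\end{proof}

For a fixed $A\in L^\infty(\OO\times(0,\infty))$, gaps occur at no more than countably many times. Indeed, $N_A(\cdot,y_0)$ is monotone, and it suffices to test a countable dense set of data. The next result shows that these times need not be isolated, and may even be dense.

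\begin{theorem}\label{thcount}
Assume \eqref{geo}. Let $T_1,T_2,\dots$ be distinct positive numbers and let $\eta>0$. There is a potential $a$ with $\|a\|_{L^\infty(\OO\times(0,\infty))}\le\eta$ such that, for every $y_0$ outside a countable union of closed hyperplanes of $L^2(\OO)$, all the triples $(a,T_i,y_0)$ have a gap.
\end{theorem}
\begin{proof}
Let $a_i^*$ and $(y_i,\varphi_i)$ be given by Theorem \ref{pair} for $T=T_i$, with $\tau_0$ so small that $|a_i^*|\le\eta$. Let $I_j=(T_j-\ell_j,T_j)$, where
\[
0<\ell_j<\min\{\tau_0,T_j,2^{-j}\},\qquad\ell_j<|T_j-T_i|\quad(i<j).
\]
Almost every $t$ lies in only finitely many $I_j$. Put $a(\cdot,t)=a_j^*(\cdot,t)$ if $j$ is the largest index with $t\in I_j$, and $a(\cdot,t)=0$ if there is no such index.

Fix $i$. For $j>i$, let $I_{ij}$ be the part of $I_i$ where the largest index is $j$. It is empty unless $T_j<T_i$. The errors caused by replacing $a_i^*$ with $a$ in the equations of $y_i$ and $\varphi_i$ are the sums over $j>i$ of
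\[
f_{ij}=(a-a_i^*)y_i\chi_{I_{ij}},\qquad g_{ij}=(a-a_i^*)\varphi_i\chi_{I_{ij}} .
\]
If $I_{ij}\neq\emptyset$, Lemma \ref{nc} provides a solution of $(P+a)r_{ij}=f_{ij}+\chi_\omega v_{ij}$ on $I_i$ which starts from zero and vanishes for $t\ge(T_i+T_j)/2$. Otherwise let $r_{ij}=0$ and $v_{ij}=0$. Since $y_i,\varphi_i$ are bounded away from the time $T_i$, we have
\[
\|f_{ij}\|_{L^2}+\|g_{ij}\|_{L^2}+\|v_{ij}\|_{L^2}+\sup_{t\in I_i}|(r_{ij}(t),\varphi_i(t))|\le C_{ij}\sqrt{\ell_j},
\]
with $C_{ij}$ independent of the lengths $\ell_1,\ell_2,\dots$. Choose these so that $C_{ij}\sqrt{\ell_j}\le2^{-j}$ for all $i<j$.

By dominated convergence, $\sum_{j>i}(r_{ij}(t),\varphi_i(t))\to0$ as $t\uparrow T_i$. Thus $\big(y_i-\sum_{j>i}r_{ij},\varphi_i\big)$ is a singular pair for $a$ at $T_i$. Proposition \ref{psi} gives a gap at $T_i$ for all data outside one closed hyperplane.
\end{proof}

Finally, we return to the fixed point map of \cite[proof of Theorem 4.2]{YL}. Consider the equation $Py=F(y)+\chi_\omega v$ with Navier conditions and $F(y)=1-\cos y$. This nonlinearity is smooth, bounded and globally Lipschitz, and $F(0)=0$. Let $G(r)=F(r)/r$, with $G(0)=0$. For $z\in L^2(0,T;V)$, the function $\Lambda(z)$ is the solution of \eqref{main} with potential $-G(z)$ and control $v_{-G(z)}(T,y_0)$.

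\begin{theorem}\label{thLambda}
Assume \eqref{geo}, and let $T>0$ and $y_0\in V\setminus\{0\}$. Then the points of discontinuity of $\Lambda:L^2(0,T;V)\to L^2(0,T;V)$ are dense.
\end{theorem}
\begin{proof}
The functions $z_0$ which vanish for $t$ near $0$ and $T$ are dense. Given one of them, apply Theorem \ref{thmain} with $A=-G(z_0)$. Since $G(0)=0$ and $G'(0)=\frac12$, the function $G$ has a smooth inverse near $0$. Hence $z=z_0+G^{-1}(-a)$ is as close to $z_0$ as we wish, and $-G(z)=A+a$ because the two terms have disjoint supports in time.

Extend $z$ by zero to negative times. Its delays $z^s$ converge to $z$ in $L^2(0,T;V)$, and $-G(z^s)=(A+a)^s$. By Proposition \ref{crit}(ii) and Lemma \ref{stab}, $\Lambda(z^s)$ converges to the state driven by $v^-_{A+a}(T,y_0)$. This is not $\Lambda(z)$, because a state determines its control through the equation.
\end{proof}

\begin{remark}
Theorem \ref{thLambda} shows that the continuity of $\Lambda$ asserted in \cite{YL} fails. It does not contradict the null controllability of the semilinear equation, for which one can work with a set of controls and Kakutani's theorem, as in \cite{FZ2}.
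\end{remark}

\begin{remark}
If $\OO\setminus\omega$ has measure zero, there is never a gap. Indeed, a controlled state with $y(T)=0$ belongs to $H^1(T/2,T;L^2(\OO))$, so $y/\tau\in L^2(Q)$ by Hardy's inequality. The state $(1-\theta(\tau/s))y$ is then driven by the control $(1-\theta(\tau/s))v+s^{-1}\theta'(\tau/s)y$, which tends to $v$ as $s\to0$. Consequently, when $\partial\omega$ has measure zero and $y_0\ne0$, the minimal norm control is continuous in the coefficients if and only if $\omega$ has full measure in $\OO$. We have not treated dense open sets $\omega$ whose complement has positive measure.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AZ} H. Allouba and W. Zheng. Brownian-time processes: the PDE connection and the half-derivative generator. \emph{Ann. Probab.}, 29:1780--1795, 2001.
\bibitem{BT} J. A. B\'arcena-Petisco and M. Tucsnak. On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients. arXiv:2609.14622, 2026.
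\bibitem{FZ1} E. Fern\'andez-Cara and E. Zuazua. The cost of approximate controllability for heat equations: the linear case. \emph{Adv. Differential Equations}, 5:465--514, 2000.
\bibitem{FZ2} E. Fern\'andez-Cara and E. Zuazua. Null and approximate controllability for weakly blowing up semilinear heat equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 17:583--616, 2000.
\bibitem{GK} S. Guerrero and K. Kassab. Carleman estimate and null controllability of a fourth order parabolic equation in dimension $N\ge2$. \emph{J. Math. Pures Appl.}, 121:135--161, 2019.
\bibitem{K} K. Kassab. Null controllability of semi-linear fourth order parabolic equations. \emph{J. Math. Pures Appl.}, 136:279--312, 2020.
\bibitem{LM} J.-L. Lions and B. Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, 8:277--286, 1960.
\bibitem{LZ} A. L\'opez and E. Zuazua. Uniform null-controllability for the one-dimensional heat equation with rapidly oscillating periodic density. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 19:543--580, 2002.
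\bibitem{N} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem{WXZ} G. Wang, Y. Xu and Y. Zhang. Attainable subspaces and the bang-bang property of time optimal controls for heat equations. \emph{SIAM J. Control Optim.}, 53:592--621, 2015.
\bibitem{WZ} G. Wang and E. Zuazua. On the equivalence of minimal time and minimal norm controls for internally controlled heat equations. \emph{SIAM J. Control Optim.}, 50:2938--2958, 2012.
\bibitem{YL} B. You and F. Li. Global Carleman estimates for the fourth order parabolic equations and application to null controllability. arXiv:2211.00647, 2022.
\bibitem{Yu1} H. Yu. Null controllability for a fourth order parabolic equation. \emph{Sci. China Ser. F}, 52:2127--2132, 2009.
\bibitem{Yu2} Huaiqiang Yu. Approximation of time optimal controls for heat equations with perturbations in the system potential. \emph{SIAM J. Control Optim.}, 52:1663--1692, 2014.
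\end{thebibliography}
\end{document}
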